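# The Largest Unknown Sampling Interval in Time-Invariant Output Regulation of Parabolic Systems: A General Bound and Three Cases of Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fridman and Weiss solved the output regulation problem for a 1-D reaction-diffusion system under an unknown sawtooth measurement delay (aperiodic sampling), provided that the delay is small enough. We ask how large it may be, over all finite-dimensional, continuous-time, linear time-invariant regulators that receive only the held tracking error. We assume the usual observability and transmission zero conditions, and call the nonzero closed right half-plane eigenvalues of the plant and exosystem *modes*. Every real or conjugate pair of modes $\lambda,\mu$ bounds the sampling interval by the first positive root of $(\mu e^{\lambda t}-\lambda e^{\mu t})/(\mu-\lambda)=-1$. The least of these bounds is exact in three cases: (A) all modes are imaginary; (B) the plant is minimum phase and there are at most two modes; (C) the plant is minimum phase, the highest frequency is undamped, and the other modes have lower frequencies and sufficiently small real parts. In cases (A) and (C) the answer is exactly the Nyquist interval.

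*Key words:* output regulation; parabolic systems; aperiodic sampling; fundamental limitations; unstable exosystem.

## 1 Introduction

A regulator that tracks and rejects the signals of an exosystem must contain a model of it [2], [3]. For stable infinite-dimensional plants, a finite-dimensional low-gain regulator suffices [4], [5]. Building on the modal approach of [6], Li, Fridman and Weiss [1] constructed finite-dimensional regulators for reaction-diffusion systems in which both the plant and the exosystem may be unstable.

Theorem 5.1 of [1] allows an unknown sawtooth delay in the measurement. The regulator there is a continuous-time linear time-invariant (LTI) system that does not use the sampling instants. Its LMI conditions are shown to be feasible when the sampling intervals are sufficiently small. This leaves open how far a better design could go.

Many sufficient conditions for stability under aperiodic sampling are available [7]–[11]. Regulation from sampled measurements is treated in [12], [13] for periodic sampling and in [14] for sporadic measurements. The classical obstruction is pathological periodic sampling [15]. For unknown *constant* delays, Middleton and Miller [16] bounded the margin achievable by any LTI controller and found it exactly in special cases; lower bounds are given in [17]. We know of no published exact counterpart for regulation under sawtooth delays.

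**In this paper, we bound the sampling interval that any LTI regulator can tolerate, and we construct regulators that approach the bound in three cases.** With $\Omega$ the highest frequency among the modes, the supremum $h^*$ of the tolerable intervals is as follows.

| Modes | Further restriction | $h^*$ |
|---|---|---|
| all imaginary | none | $\pi/\Omega$ |
| one | minimum phase | $\infty$ |
| two, $\lambda$ and $\mu$ | minimum phase | first positive root of $\frac{\mu e^{\lambda t}-\lambda e^{\mu t}}{\mu-\lambda}=-1$ |
| $\pm i\Omega$ and others of lower frequency | minimum phase, real parts small enough | $\pi/\Omega$ |

Polynomial references and disturbances are allowed in every row. The last row shows that weak instability costs nothing if it lies below the top frequency. Instability at the top frequency always has a cost.

Several tools are borrowed. The description of sampling by a reset integrator is from [8], [9]. Wirtinger's inequality was applied to sampled-data control in [10] and to irregular sampling in [20]. Our plant inversion is a form of loop transfer recovery [18], and the loop in Section 5.3 runs Kaczmarz's projection method [19].

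**Notation:** $\mathbb C_+$ is the closed right half-plane, and $\|\cdot\|_\infty$ is the supremum norm on it. $\mathcal H$ consists of the functions that are bounded and holomorphic on some half-plane $\operatorname{Re}s>-\gamma$, $\gamma>0$, and real on the real axis. They act causally on $L^2(0,t)$, whose norm is $\|\cdot\|_t$. The constant $C$ may change from line to line.

## 2 Problem setup

As in [1], consider on $L^2(0,1)$ the system
$$
\begin{aligned}
&z_t=(p(x)z_x)_x+q(x)z+g(x)d_1w,\qquad z_x(0,t)=d_2w,\quad z_x(1,t)=u+d_3w,\\
&\dot w=Sw,\qquad e=\langle c,z\rangle+Qw .
\end{aligned}\tag{1}
$$
Here $0<p\in C^2$, $q\in C^1$, $c,g\in L^2$ and $\sigma(S)\subset\mathbb C_+$. The rows $Q,d_i$ are unknown. Let $a_1>a_2>\cdots$ be the eigenvalues of the Neumann operator $Az=(pz')'+qz$. The transfer function from $u$ to $e$ is
$$
\mathbf P(s)=\sum_{n\ge1}\frac{b_nc_n}{s-a_n},
$$
where the $b_n$ are nonzero and bounded, and $(c_n)\in\ell^2$ [1, Section 3.2].

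**Assumption 2.1.** $c_n\ne0$ whenever $a_n\ge0$, and $\mathbf P$ has no zero in $\sigma(S)$.

This follows from the assumptions of [1] and is in force throughout. The plant is *minimum phase* if $\mathbf P$ has no zero in $\mathbb C_+$.

An *$h$-sequence* is a sequence $0=t_0<t_1<\cdots\to\infty$ with $h_k:=t_{k+1}-t_k\le h$. The bound $h$ is called $\tau_M$ in [1]. A *regulator* is a real system of any finite order,
$$
\dot\eta=F\eta+Gm,\qquad u=-K\eta-K_0m,\qquad m(t)=e(t_k)\ \text{ on }[t_k,t_{k+1}).\tag{2}
$$
Its transfer function is $\mathbf C(s)=K(sI-F)^{-1}G+K_0$. The controller of [1, Section 5] has this form for every observer dimension and all gains.

The regulator *tolerates $h$* if, for every $h$-sequence, all $Q,d_i$ and all initial states, $e(t)\to0$, and in addition $(z,\eta)\to0$ when $w=0$. Let $h^*$ be the supremum of the $h$ tolerated by some regulator. All regulators constructed below give exponential convergence, uniformly over $h$-sequences.

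Let $\chi_A(s)=\prod_{a_n\ge0}(s-a_n)$, and let $\chi_S$ be the minimal polynomial of $S$. The *modes* are the nonzero roots of $\chi=\chi_A\chi_S$, counted with multiplicity. Let $\Omega$ be the largest of their imaginary parts, with $\Omega=0$ if there are no modes.

A *pair* consists of two modes $\lambda,\mu$ that are both real or are complex conjugate. For a pair, let $\phi,\psi$ solve
$$
\ddot v-(\lambda+\mu)\dot v+\lambda\mu v=0\tag{3}
$$
with $(\phi,\dot\phi)(0)=(1,0)$ and $(\psi,\dot\psi)(0)=(0,1)$. Thus $\dot\phi=-\lambda\mu\psi$, and $\phi=(\mu e^{\lambda t}-\lambda e^{\mu t})/(\mu-\lambda)$ if $\lambda\neq\mu$. Define
$$
H(\lambda,\mu)=\min\{t>0:\phi(t)=-1\},\qquad \bar H=\min_{\text{pairs}}H(\lambda,\mu),
$$
with $\bar H=\infty$ if there is no pair.

For a real pair, $\psi>0$ on $(0,\infty)$ and $\phi\to-\infty$. For a pair $a\pm i\omega$, we have $\psi>0$ on $(0,\pi/\omega)$ and $\phi(\pi/\omega)=-e^{a\pi/\omega}$, so $H\le\pi/\omega$, with equality exactly when $a=0$. In particular, $\psi>0$ on $(0,H]$ whenever $\lambda+\mu>0$.

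## 3 An upper bound on the sampling interval

We use the internal model principle in the following form, proved in the Appendix.

**Proposition 3.1.** If a regulator tolerates some $h>0$, then $\chi_S$ divides the denominator of $\mathbf C$.

**Theorem 3.1.** Under Assumption 2.1, $h^*\le\bar H$.

**Proof.** Suppose that a regulator tolerates some $h>H(\lambda,\mu)$, and set $w=0$. The modal coefficients of $z$ with $a_n\ge0$, together with $\eta$, obey a finite-dimensional equation driven by $m$. By Proposition 3.1, its characteristic polynomial is divisible by $\chi$. It therefore has a real two-dimensional quotient
$$
\dot X=F_2X+G_2m,\qquad \det(sI-F_2)=(s-\lambda)(s-\mu).
$$
Choose a row $l\ne0$ with $lG_2=0$, and put $v=l\dot X=lF_2X$. Since $F_2$ is invertible, $v$ is a nonzero functional of the state. Between sampling instants $\ddot X=F_2\dot X$, so $v$ solves (3). Hence, if $v(t_k)\neq0$,
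$$
v(t_{k+1})=\big(\phi(h_k)+r_k\psi(h_k)\big)v(t_k),\qquad r_k=\dot v(t_k^+)/v(t_k).
$$
The number $r_k$ is determined before $h_k$ is chosen. Start from $v(0)\ne0$.

If $\lambda+\mu=0$, take $h_k=H(\lambda,\mu)$. The factor then equals $-1$.

Otherwise choose $h'\in(H(\lambda,\mu),h]$ with $\phi(h')<-1$ and $\psi(h')>0$. Put $\bar r=-(1+\phi(h'))/\psi(h')>0$. Choose a small $h''\in(0,h]$ with $\psi(h'')>0$ and $\phi(h'')+\bar r\psi(h'')\ge1$. Take $h_k=h'$ if $r_k\le\bar r$, and $h_k=h''$ otherwise. The factor is at most $-1$ in the first case and at least $1$ in the second.

We obtain an $h$-sequence along which $|v(t_k)|$ never decreases, a contradiction. ∎

## 4 Controller design

### 4.1 Loop formulation

For an $h$-sequence, define the reset integrator by $(\mathcal Iv)(t)=\int_{t_k}^tv$ on $[t_k,t_{k+1})$. Its norm on $L^2(0,t)$ is at most $h$.

We call $U\in\mathcal H$ *$h$-admissible* if there is $M$ such that
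$$
\|\xi\|_t\le M\|\xi-\mathcal IU\xi\|_t\tag{4}
$$
for all $t$, all $\xi\in L^2(0,t)$ and all $h$-sequences. This property survives any change of $\mathcal IU$ of norm at most $1/(2M)$. In particular, it is open with respect to $\|\cdot\|_\infty$.

A strictly proper real rational $\mathbf C$ is *stabilizing* if $1+\mathbf{PC}$ has no zero in $\mathbb C_+$, and no pole of $\mathbf P$ or $\mathbf C$ in $\mathbb C_+$ is a zero of the other. It is *$h$-stabilizing* if, in addition,
$$
U_{\mathbf C}=\frac{s\,\mathbf{PC}}{1+\mathbf{PC}}
$$
is $h$-admissible.

**Proposition 4.1.** If $\mathbf C$ is $h$-stabilizing and $\chi_S$ divides its denominator, then its minimal realization tolerates $h$, with uniform exponential convergence.

**Proposition 4.2.** Let $\mathbf C$ be $h$-stabilizing, and let $i\nu$, $\nu\in\mathbb R$, be a pole of $\mathbf{PC}$. Put $j=1/s$ if $\nu=0$, and $j=2s/(s^2+\nu^2)$ otherwise. Then $(1+\varepsilon j)\mathbf C$ is $h$-stabilizing for small $\varepsilon>0$.

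Thus multiplicities on the imaginary axis can be raised freely.

### 4.2 Realization of a target loop

An *$h$-target* is a rational $h$-admissible $U$ such that $s-U(s)$ vanishes at $0$, at every imaginary mode, and, with full multiplicity, at every other mode. This notion depends only on the modes and is compatible with rescaling time.

**Proposition 4.3.** If the plant is minimum phase and an $h$-target exists, then some regulator tolerates $h$.

The three propositions are proved in the Appendix.

## 5 Stability analysis

### 5.1 Imaginary modes

For $\theta>0$ and $0<\alpha<\pi$, put $\kappa=\theta\cot\alpha$ and $R=\theta/\sin\alpha$. The open disc $\mathcal D$ with centre $\kappa$ and radius $R$ meets the imaginary axis in $i(-\theta,\theta)$.

**Lemma 5.1.** If $U\in\mathcal H$ and $\|U-\kappa\|_\infty<R$, then $U$ is $h$-admissible for $h=\alpha/\theta$.

**Proof.** Let $y=\mathcal Iv$. Consider a sampling interval, or an initial part of one, translated to $[0,\ell]$. Since $y(0)=0$, integration by parts gives
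$$
0\le\int_0^\ell\big(v-\theta\cot(\theta t)\,y\big)^2dt=\int_0^\ell(v^2-\theta^2y^2)\,dt-\theta\cot(\theta\ell)\,y(\ell)^2 .
$$
Now $\theta\cot\theta\ell\ge\kappa$, $y(\ell)^2=2\int_0^\ell vy$ and $R^2=\kappa^2+\theta^2$. Summing over the intervals gives $R\|y\|_t\le\|v-\kappa y\|_t$. With $v=U\xi$, it follows that
$$
(R-\|U-\kappa\|_\infty)\|\xi\|_t\le(R+|\kappa|)\|\xi-y\|_t.\qquad∎
$$

**Remark 5.1.** The case $\alpha=\pi/2$ is the gain bound of [8]. Adding the passivity inequality of [9] to that bound produces discs that still meet the imaginary axis only in $|\omega|<\pi/(2h)$. An internal model forces $U(i\Omega)=i\Omega$, so those discs certify at most half of the Nyquist interval.

**Lemma 5.2.** Let $U_0\in\mathcal H$ satisfy $\|U_0-\kappa\|_\infty<R$, and let $\mathcal N\subset(-\theta,\theta)$ be finite and symmetric. There are numbers $r_\nu=\overline{r_{-\nu}}$ with $\operatorname{Re}r_\nu>0$ and the following property. If
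$$
J=\sum_{\nu\in\mathcal N}\frac{r_\nu}{s-i\nu}+J_0,\qquad J_0,\ sJ_0\in\mathcal H,
$$
then for small $\varepsilon>0$ the function $1+\varepsilon J$ has no zero in $\mathbb C_+$, and $U=s-(s-U_0)/(1+\varepsilon J)$ belongs to $\mathcal H$ and satisfies $\|U-\kappa\|_\infty<R$.

**Proof.** For $\operatorname{Re}r>0$, the map $y\mapsto r/(y+r)$ takes $\mathbb C_+\cup\{\infty\}$ onto the closed disc with centre $r/(2\operatorname{Re}r)$ that has $0$ and $1$ on its boundary. Every disc with these two boundary points arises in this way. Any two points of $\mathcal D$ lie on the boundary of a closed disc inside $\mathcal D$. We can therefore choose the $r_\nu$, symmetrically, so that
$$
U_0(i\nu)+\big(i\nu-U_0(i\nu)\big)\frac{r_\nu}{y+r_\nu},\qquad y\in\mathbb C_+,\tag{5}
$$
stays in a compact subset of $\mathcal D$.

Write $U=U_0+(s-U_0)\varepsilon J/(1+\varepsilon J)$. If $s=i\nu+\varepsilon y\in\mathbb C_+$ and $|s-i\nu|\le\sqrt\varepsilon$, then $1+\varepsilon J=1+r_\nu/y+O(\varepsilon)$ is bounded away from zero, and $U$ differs from (5) by $O(\sqrt\varepsilon)$. Elsewhere in $\mathbb C_+$ we have $(1+|s|)\varepsilon J=O(\sqrt\varepsilon)$, so $U=U_0+O(\sqrt\varepsilon)$. Finally, $J=O(1/s)$ at infinity in a slightly larger half-plane, which gives $U\in\mathcal H$. ∎

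**Theorem 5.1.** Under Assumption 2.1, if all modes are imaginary, then $h^*=\bar H=\pi/\Omega$ (infinite if $\Omega=0$). If moreover $a_1<0$, every $h<\pi/\Omega$ is tolerated by a regulator of order $\deg\chi_S$, the least possible.

**Proof.** Choose $\theta\in(\Omega,\pi/h)$ and $\alpha=\theta h$. Apply Lemma 5.2 with $U_0=0$ and $\mathcal N=\{\nu:\chi(i\nu)=0\}$. If $a_1<0$, put
$$
\mathbf C_1=\sum_{\nu\in\mathcal N}\frac{r_\nu}{\mathbf P(i\nu)(s-i\nu)} .
$$
If $a_1=0$, replace the term $\nu=0$ by $k/(s+1)$, with $k$ chosen so that $\mathbf{PC}_1$ has residue $r_0$ at $0$.

In both cases $J=\mathbf{PC}_1$ has the required form, and $U=U_{\varepsilon\mathbf C_1}$. By Lemma 5.1, $\varepsilon\mathbf C_1$ is $h$-stabilizing. Raise the multiplicities to those of $\chi_S$ by Proposition 4.2, and apply Proposition 4.1. Theorem 3.1 and Proposition 3.1 give the two optimality statements. ∎

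The same lemmas give a lower bound for arbitrary modes.

**Proposition 5.1.** For a minimum phase plant,
$$
h^*\ge\sup_{\theta>\Omega}\frac{\pi-\beta(\theta)}{\theta},\qquad \beta(\theta)=2\sum_{\text{modes}}\arctan\frac{\operatorname{Re}\lambda}{\theta-\operatorname{Im}\lambda}.
$$

**Proof.** Fix $\theta>\Omega$. By Theorem 5.1 we may assume $0<\beta=\beta(\theta)<\pi$. Let $\mathbf B=\prod(s-\lambda)/(s+\bar\lambda)$, over the modes with $\operatorname{Re}\lambda>0$, and let $\Theta=(s+\kappa)\mathbf B/R$.

First take $\alpha<\pi-\beta$, and follow the boundary of a large right half-disc. On $i[-\theta,\theta]$ we have $|\Theta|\le1$. On the rest, $|\Theta|\ge1$ and $\arg\Theta$ runs from $-(\alpha+\beta)$ to $\alpha+\beta$. There $\arg(1+\Theta)=\arg\Theta+\operatorname{Arg}(1+1/\Theta)$ runs between the principal values $\mp(\alpha+\beta)/2$. So $1+\Theta$ has winding number zero. By Hurwitz's theorem, it has no zero with $\operatorname{Re}s>0$ for $\alpha=\pi-\beta$ either.

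For this last $\alpha$, define $U_0$ by the equivalent formulas
$$
s-U_0=\frac{(s^2+\theta^2)\mathbf B}{(s+\kappa)\mathbf B+R},\qquad U_0-\kappa=R\,\frac{s-\kappa-R\mathbf B}{(s+\kappa)\mathbf B+R}.
$$
On the imaginary axis $|U_0-\kappa|=R$. Hence $U_0\in\mathcal H$, with values in $\overline{\mathcal D}$.

Let $h<\alpha/\theta$. Replacing $\theta$ by $\alpha/h$ dilates $\mathcal D$ to a disc containing $\overline{\mathcal D}$. Apply Lemma 5.2 in that disc, with $J_0=0$ and with $\mathcal N$ consisting of $0$ and the frequencies of the imaginary modes. By Lemma 5.1 the result is an $h$-target, and Proposition 4.3 applies. ∎

### 5.2 At most two modes

Consider a pair with $\Lambda=\lambda+\mu>0$, and rescale time so that $\lambda\mu=1$. Then $\dot\phi=-\psi$ and $\dot\psi=\phi+\Lambda\psi$. Put
$$
\Psi=\int_0^t\psi=1-\phi,\qquad \Phi=\int_0^t\phi=\psi-\Lambda\Psi .
$$
A star denotes the value at $H=H(\lambda,\mu)$. Let $\gamma=\psi_*-\Lambda$.

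**Lemma 5.3.** We have $\gamma>0$, and for $0<t<H$,
$$
\mathcal Q(t)=\begin{bmatrix}1-\phi^2&\Psi(\psi-\psi_*)\\ \Psi(\psi-\psi_*)&2\Psi+2\gamma\psi-\psi^2\end{bmatrix}>0 .
$$

**Proof.** On $[0,H]$, $\Psi$ increases from $0$ to $2$. The slope $d\psi/d\Psi=\Lambda+\phi/\psi$ decreases, because $(\phi/\psi)'=-e^{\Lambda t}/\psi^2$. So $\psi$ is concave in $\Psi$, and
$$
2\psi\ge\Psi\psi_* .\tag{6}
$$
We also have
$$
\phi^2+\psi^2-1=2\Lambda\int_0^t\psi^2 .\tag{7}
$$
At $t=H$ these give $\psi_*^2=2\Lambda\int_0^2\psi\,d\Psi\ge2\Lambda\psi_*$. Thus $\gamma\ge\Lambda>0$.

Put $Z=(1-\phi^2)/\psi-\Phi$, so that $Z_*=2\Lambda-\psi_*$. Expanding the determinant gives
$$
\det\mathcal Q=\Psi\big[\psi_*(2\psi-\Psi\psi_*)+2\psi(Z-Z_*)\big].
$$
Since $1-\phi^2>0$ and (6) holds, it suffices to show that $Z$ is strictly decreasing. We compute
$$
\psi^2\dot Z=\phi(\phi^2+\psi^2-1)-\Lambda\psi(1-\phi^2).
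$$
By (7), this is negative when $\phi\le0$. When $\phi(t)>0$, the function $\psi$ increases on $[0,t]$, so the right side of (7) is at most $2\Lambda\psi\Psi$. Then $\psi^2\dot Z\le-\Lambda\psi\Psi^2<0$. ∎

**Theorem 5.2.** Under Assumption 2.1, let the plant be minimum phase. If there is at most one mode, then $h^*=\infty$. If there are exactly two modes $\lambda,\mu$, then $h^*=H(\lambda,\mu)$.

With Theorem 3.1, this shows that a minimum phase plant has $h^*=\infty$ if and only if there is at most one mode.

**Proof.** Fix $h<\bar H$. By Theorem 5.1, only two cases remain: a single mode $a>0$, and a pair with $\Lambda>0$.

*Reduction.* Suppose that $L$ is strictly proper and rational, its poles are the modes, and $1+L$ has no zero in $\mathbb C_+$. Suppose also that a positive definite quadratic form $V$ of its state $X$ satisfies
$$
V(t_{k+1})\le e^{-2\delta h_k}V(t_k)\tag{8}
$$
in the loop $e=-Lm$, $m=e(t_k)$, with one $\delta>0$ for all $h_k\le h$. We claim that $U=sL/(1+L)$ is an $h$-target.

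The function $s-U=s/(1+L)$ has the required zeros. Given $\xi$, put $e=L(1+L)^{-1}\xi$, $m=e-\xi$ and $\zeta=\xi-\mathcal IU\xi$. Then $e=-Lm$, and $m=e(t_k)-\zeta$ on $[t_k,t_{k+1})$. By (8) and variation of constants, on that interval
$$
|X(t)|+|X(t_k)|\le C\int_0^te^{-\delta(t-r)}|\zeta(r)|\,dr .
$$
Since $\xi=e-e(t_k)+\zeta$, we obtain (4). By Proposition 4.3, it remains to find $L$ and $V$.

*One mode.* Take the familiar scalar loop $L=(a+k_0)/(s-a)$ with $0<k_0<a/(e^{ah}-1)$. Each interval multiplies the state by $1-k_0(e^{ah_k}-1)/a\in(0,1-k_0h_k]$.

*Two modes.* With $k_0,k_1>0$, take
$$
1+L=\frac{s^2+k_1s+k_0}{s^2-\Lambda s+1},
$$
realized by $\ddot x-\Lambda\dot x+x=m$. Write $v=\dot x(t_k)$ and $b=-k_0x(t_k)$. In the closed loop $\ddot x(t_k^+)=b-k_1v$, and $\dot x$ solves (3) until the next sampling instant. After an interval of length $\ell$, the new velocity and the displacement are
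$$
v^+=\phi(\ell)v+\psi(\ell)(b-k_1v),\qquad \Delta x=\Phi(\ell)v+\Psi(\ell)(b-k_1v).
$$
Let $V=k_0x^2+2\gamma k_0x\dot x+\dot x^2$. Then
$$
V(t_k)-V(t_{k+1})=\Big[2b\,\Delta x+2\gamma b(v^+-v)+v^2-(v^+)^2\Big]-k_0\,\Delta x(\Delta x+2\gamma v^+).\tag{9}
$$
The bracket is a quadratic form in $(v,b)$ whose matrix does not depend on $k_0$. For $k_1=0$ this matrix is $\mathcal Q(\ell)$. Uniformly for $0\le k_1\le1$, its diagonal entries are
$$
\ell(\ell+2k_1)(1+O(\ell))\quad\text{and}\quad 2\gamma\ell(1+O(\ell)),
$$
and its off-diagonal entry is $O(\ell(\ell+k_1))$. So there is $\ell_0\in(0,h)$ such that the bracket is at least $\ell(k_1v^2+\gamma b^2)$ whenever $\ell,k_1\le\ell_0$. For $\ell\in[\ell_0,h]$ and small $k_1$, it is uniformly positive definite by Lemma 5.3.

Fix such a $k_1>0$. The bracket is then at least $\delta_1\ell(v^2+b^2)$ for all $\ell\le h$, with $\delta_1>0$. The last term of (9) has modulus at most $Ck_0\ell(v^2+b^2)$. For small $k_0$, therefore, $V$ is positive definite and (8) holds. ∎

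### 5.3 Unstable modes below an undamped top frequency

If some mode has a positive real part, the bound in Proposition 5.1 is strictly below $\pi/\Omega$. Plain perturbation of Theorem 5.1 cannot close this gap, since the stability margin vanishes as $h\uparrow\pi/\Omega$. We construct a loop in which only the top frequency loses its margin.

Normalize $\Omega=1$. Fix a finite symmetric set $\mathcal N\subset(-1,1)$ containing $0$, and put $\mathcal N_1=\mathcal N\cup\{\pm1\}$. Constants may depend on $\mathcal N$. For a real function $f=\sum_{\nu\in\mathcal N_1}f_\nu e^{i\nu t}$, let $|f|^2=\sum|f_\nu|^2$, and let $f^0$ be the part of $f$ with $\nu\in\mathcal N$.

A *$T$-window* is an interval $W$ whose ends are sampling instants and whose length lies in $[T,T+\pi]$. Summing over its sampling intervals, put
$$
[f]^2=\sum_k\Big(h_kf(t_k)^2+\big(f(t_{k+1})-f(t_k)\big)^2\Big).
$$

**Lemma 5.4.**

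1. For each $h<\pi$ there are $T,C$ such that $|f|\le C[f]$ on all $T$-windows of $h$-sequences.
2. There are $T,C$ such that $|f^0|\le C[f]$ on all $T$-windows of $\pi$-sequences.

**Proof.** Norms are in $L^2(W)$. The piecewise linear interpolant $\tilde f$ of the samples satisfies $\|\tilde f\|\le\sqrt{2\pi}\,[f]$. Wirtinger's inequality on each interval gives
$$
\|f-\tilde f\|\le\tfrac h\pi\|f'-\tilde f'\|\le\tfrac h\pi\|f'\|.
$$
Hence
$$
\|f\|-\tfrac h\pi\|f'\|\le\sqrt{2\pi}\,[f],\qquad
\|f\|^2-\tfrac{h^2}{\pi^2}\|f'\|^2=|W|\sum_\nu\Big(1-\tfrac{h^2\nu^2}{\pi^2}\Big)|f_\nu|^2+O(|f|^2),\tag{10}
$$
where the error term is uniform in $W$. Taking $T$ large proves (1).

For (2), scale and translate so that $f=M\sin t+f^0$, with $M\ge0$ and $|f^0|=1$. We need a positive lower bound on $[f]$, so assume $[f]\le1$. For any fixed $M_0$, (10) with $h=\pi$ supplies such a bound for $M\le M_0$, once $T$ is large. It remains to treat $M\ge M_0$ for a large $M_0$ that does not depend on $T$.

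Let $j$ be an integer with $[j\pi-\pi,j\pi+2\pi]\subset W$. On $I=j\pi+[\pi/4,7\pi/8]$ we have $|f(t)|\ge M/4$. If a sampling instant lay in $j\pi+[\pi/4,3\pi/4]$, the sampling intervals starting in $I$ would have total length at least $\pi/8$. This would give $[f]^2\ge\pi M^2/128>1$.

So some $(t_k,t_{k+1})$ contains $j\pi+[\pi/4,3\pi/4]$. Since $\pi/2\le h_k\le\pi$,
$$
|f(t_k)|\le[f],\qquad |f(t_{k+1})|\le2[f],\qquad |t_k-j\pi|\le\pi/4 .
$$
The first inequality improves the third to $|t_k-j\pi|\le C/M$. The points $t_{k+1}\le t_k+\pi$ both lie within $\pi/4$ of $(j+1)\pi$, where $(-1)^jf$ is decreasing. Therefore
$$
(-1)^j\big(f(t_k)+f(t_k+\pi)\big)\le3[f].
$$
The term $M\sin t$ cancels on the left. Consequently,
$$
\sigma_j:=(-1)^j\big(f^0(j\pi)+f^0(j\pi+\pi)\big)\le3[f]+C/M.\tag{11}
$$

Now
$$
\sigma_j=\sum_{\nu\in\mathcal N}f_\nu(1+e^{i\pi\nu})(-e^{i\pi\nu})^j,
$$
and the numbers $-e^{i\pi\nu}$ are distinct and different from $1$. So $\sigma_j$ is bounded, its mean over $n$ consecutive indices is $O(1/n)$, and its mean square is bounded away from zero for large $n$. Since $\sigma_j^2\le C(2\max\{\sigma_j,0\}-\sigma_j)$, every sufficiently long window contains a $j$ with $\sigma_j\ge\delta$, where $\delta>0$ depends only on $\mathcal N$. For large $M_0$, (11) yields $[f]\ge\delta/6$. ∎

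Let $N=|\mathcal N_1|+1$. Consider vectors $x=(x_\circ,(x_\nu)_{\nu\in\mathcal N_1})$ with $x_\circ$ real and $x_{-\nu}=\bar x_\nu$. Let $\mathbf 1$ be the vector of ones, and put
$$
D=\operatorname{diag}(-1,(i\nu)_{\nu\in\mathcal N_1}),\qquad \Pi=I-\mathbf 1\mathbf 1^\top/N .
$$
Let $P$ be the projection onto the coordinates $\nu\in\mathcal N$. Define $\Gamma:d\mapsto x$ by
$$
\dot x=Dx+d\quad(t\ne t_k),\qquad x(t_k^+)=\Pi x(t_k^-),\qquad x(0)=0.\tag{12}
$$

**Lemma 5.5.** On $L^2(0,t)$, uniformly in $t$ and in the sequence, $\|\Gamma\|\le C_h$ for $h$-sequences with $h<\pi$, and $\|P\Gamma P\|\le C_0$ for $\pi$-sequences.

**Proof.** Put $\Delta_k=\mathbf 1^\top x(t_k^-)$. Since $\Pi$ is an orthogonal projection,
$$
2\int_0^tx_\circ^2+\frac1N\sum_{0<t_k\le t}\Delta_k^2\le2\int_0^t\langle x,d\rangle.\tag{13}
$$
On a $T$-window $W=[t_i,t_j]$, let
$$
\mathcal E^2=\int_W(x_\circ^2+|d|^2)+\sum_{i<k\le j}\Delta_k^2 .
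$$
The functions $y_\nu=x_\nu-x_\circ$ have no jumps, and
$$
\dot y_\nu=i\nu y_\nu+(1+i\nu)x_\circ+d_\nu-d_\circ .
$$
Choose $f_\nu$ so that $f_\nu e^{i\nu t}$ agrees with $y_\nu$ at the left end of $W$. Then $y_\nu-f_\nu e^{i\nu t}$ is $O(\mathcal E)$ in $H^1(W)$. Hence
$$
\mathbf 1^\top x=f+Nx_\circ+r,\qquad \|r\|_{H^1(W)}\le C\mathcal E .
$$
The left side vanishes at $t_k^+$ and equals $\Delta_{k+1}$ at $t_{k+1}^-$. Between these times $\dot x_\circ=-x_\circ+d_\circ$, so
$$
h_kx_\circ(t_k^+)^2+\big(x_\circ(t_{k+1}^-)-x_\circ(t_k^+)\big)^2\le C\int_{t_k}^{t_{k+1}}(x_\circ^2+d_\circ^2).
$$
It follows that $[f]\le C\mathcal E$. By Lemma 5.4(2), $\int_W|Px|^2\le C\mathcal E^2$.

Let $d=Pd$, and sum over consecutive windows ending at $t$. With (13), we get
$$
\|Px\|_t^2\le C\big(\|Px\|_t\|d\|_t+\|d\|_t^2\big).
$$
This proves the second bound when $t$ ends a window. For other $t$, extend $d$ by zero. The first bound follows in the same way from Lemma 5.4(1). ∎

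**Theorem 5.3.** For every $n\in\mathbb N$ and $\rho\in(0,1)$ there is $\varepsilon(n,\rho)>0$ with the following property. Let Assumption 2.1 hold, let the plant be minimum phase, and let $\pm i\Omega$ be modes. Suppose that there are at most $n$ modes different from $\pm i\Omega$, and that they satisfy
$$
|\operatorname{Im}\lambda|\le\rho\,\Omega,\qquad \operatorname{Re}\lambda\le\varepsilon(n,\rho)\,\Omega .
$$
Then $h^*=\bar H=\pi/\Omega$.

**Proof.** Normalize $\Omega=1$. By Theorem 3.1 and Proposition 4.3, it suffices to construct an $h$-target for each $h<\pi$.

First fix $\mathcal N$. Suppose that each mode other than $\pm i$ lies within $\delta$ of some $i\nu$, $\nu\in\mathcal N$, with $\delta$ so small that these neighbourhoods are disjoint and avoid $\pm i$. Define $E_\nu$ by
$$
s-i\nu-E_\nu(s)=(s-i\nu)\prod_{|\lambda-i\nu|\le\delta}\frac{s-\lambda}{s-i\nu+\delta},
$$
the product being over modes. On $\mathbb C_+$, each factor differs from $1$ by at most $2\delta/|s-i\nu+\delta|\le2$. Hence $\|E_\nu\|_\infty\le2n3^n\delta$. Let $E=PEP$ be the diagonal transfer matrix with these entries.

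Define $v=U\xi$ by the LTI system, with state $y\perp\mathbf 1$,
$$
x=y+\mathbf 1\xi/N,\qquad \dot y=\Pi(D+E)x,\qquad v=\mathbf 1^\top(D+E)x .
$$
Then $(sI-D-E)x=\mathbf 1(s\xi-v)/N$, so
$$
\frac1{s-U(s)}=\frac1N\,\mathbf 1^\top\big(sI-D-E(s)\big)^{-1}\mathbf 1 .
$$
Thus $s-U$ has the zeros required of a target.

The matrix $\Pi D$ is Hurwitz on $\mathbf 1^\perp$. Indeed, it is dissipative, and an eigenvector $y$ with eigenvalue $i\omega$ would satisfy $y_\circ=0$ and $(D-i\omega)y\in\mathbb C\mathbf 1$. The first coordinate then forces $(D-i\omega)y=0$. So $y$ has only one nonzero entry, contrary to $y\perp\mathbf 1$. By the small gain theorem, $U\in\mathcal H$ for small $\delta$.

To verify (4), put $\zeta=\xi-\mathcal Iv$ and $\tilde x=y+\mathbf 1(\mathcal Iv)/N$. Then $\tilde x$ solves (12) with
$$
d=E\tilde x+\zeta',\qquad \zeta'=(D+E)\mathbf 1\zeta/N .
$$
Lemma 5.5 gives
$$
\|P\tilde x\|_t\le C_0\|E\|_\infty\|P\tilde x\|_t+C_h\|\zeta'\|_t .
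$$
Require $2n3^n\delta C_0\le1/2$, a condition that does not involve $h$. Then $P\tilde x$, $d$, $\tilde x$ and $\xi=\mathbf 1^\top\tilde x+\zeta$ are successively bounded by multiples of $\|\zeta\|_t$. So there is $\delta(\mathcal N,n)>0$ such that, for $\delta\le\delta(\mathcal N,n)$, the function $U$ is an $h$-target for every $h<\pi$.

Finally, suppose that no $\varepsilon(n,\rho)$ exists. Take a sequence of counterexamples in which the real parts of the modes tend to zero. Along a subsequence, the modes other than $\pm i$ converge to points of $i[-\rho,\rho]$. Let $\mathcal N$ consist of $0$ and the limit frequencies. The construction above applies to all late members of the subsequence, a contradiction. ∎

## 6 Examples

Take $p=q=1$, and let $c$ be the indicator of $[0,\bar c]$ with $\bar c=1/(2\sqrt2)$. This plant has the eigenvalues and the sensor reported in [1, Section 6]. Its transfer function
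$$
\mathbf P(s)=\frac{\sinh(\bar c\sqrt{s-1})}{(s-1)\sinh\sqrt{s-1}}
$$
has only negative zeros and one unstable pole, at $1$.

| Exosystem $\chi_S$ | Result | Source |
|---|---|---|
| $s^k$ | $h^*=\infty$ | Theorem 5.2 |
| $s^k(s-1)$ | $(h^*-1)e^{h^*}=1$, so $h^*\approx1.278$ | Theorem 5.2 |
| $s^k(s-2)$ | $h^*=\ln(1+\sqrt2)\approx0.881$ | Theorem 5.2 |
| $s(s^2+\Omega^2)$, $\Omega$ large enough | $h^*=\pi/\Omega$ | Theorem 5.3 |
| $s(s^2+9)$, as in [1] | $0.832<\frac23\arctan3\le h^*\le\frac\pi3<1.048$ | Proposition 5.1, Theorem 3.1 |

For a stable minimum phase plant and the two modes $a\pm i\omega$, Theorem 5.2 gives
$$
\omega h^*=\pi-(1+o(1))\sqrt{2\pi a/\omega}\qquad\text{as } a/\omega\to0.
$$
Thus a slowly growing oscillation loses a square-root fraction of the Nyquist interval. By Theorem 5.3, equally slow growth below an undamped top frequency loses nothing.

## 7 Conclusion

No choice of order, gains or Lyapunov functional can extend the sawtooth result of [1] beyond $\bar H$. This bound is exact under the hypotheses of each of Theorems 5.1–5.3.

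We have not determined $h^*$ for general configurations of three or more modes, or for non-minimum-phase plants with exponentially unstable modes. The constant in Theorem 5.3 is not explicit. Outside Theorem 5.1 the regulator order is not estimated, and no decay rate is prescribed. Regulators that use the sampling instants, and the differentiable delays of [1], are not covered.

## Appendix

**Proof of Proposition 3.1.** Let $\lambda$ be a root of $\chi_S$ of multiplicity $k$. Choose $d_3$ and $w(0)$ so that $d_3(sI-S)^{-1}w(0)$ has a pole of order $k$ at $\lambda$. Set $Q,d_1,d_2,z(0),\eta(0)$ to zero. Taking Laplace transforms gives
$$
d_3(sI-S)^{-1}w(0)=\hat e(s)/\mathbf P(s)+\mathbf C(s)\hat m(s),\qquad \operatorname{Re}s>0.
$$
Since $e$ and $m$ tend to zero, their transforms at $s=\lambda+x$ are $o(1/x)$ as $x\downarrow0$. Also $1/\mathbf P$ is holomorphic at $\lambda$. Unless $\mathbf C$ has a pole of order at least $k$ at $\lambda$, the right side is $o(x^{-k})$, a contradiction. ∎

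**Proof of Proposition 4.1.** Under Assumption 2.1, the regulator equations are solvable [1, Proposition 3.1]. That is, there are a plant state and an input, both linear in $w(t)$, that satisfy (1) with $e\equiv0$. This input is annihilated by $\chi_S(d/dt)$, so it is a free output of the minimal realization of $\mathbf C$. We obtain a closed-loop solution with $e=m=0$ for every sampling sequence. After subtracting it, we may assume $w=0$.

Let $X=(z,\eta)$, and let $\mathbb A$ be the closed-loop generator for $m=e$. Its adjoint is a relatively bounded finite-rank perturbation of $\operatorname{diag}(A,F^\top)$. Hence $\mathbb A$ generates an analytic semigroup and has compact resolvent. Its eigenvalues in $\mathbb C_+$ are the zeros of $\chi_A\det(sI-F)(1+\mathbf{PC})$. There are none, so the semigroup is exponentially stable.

With $\xi=e-m$, the sampled loop satisfies
$$
\dot X=\mathbb AX-(0,G)\xi,\qquad \xi=\mathcal IU_{\mathbf C}\xi+\zeta .
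$$
Here $\zeta(t)=e_0(t)-e_0(t_k)$, where $e_0$ is the output of $e^{\mathbb At}X(0)$. Thus $\zeta$ decays exponentially.

Multiplying the signals by $e^{\gamma t}$ replaces $U_{\mathbf C}(s)$ by $U_{\mathbf C}(s-\gamma)$ and inserts a factor $e^{\gamma(t-r)}$ in the kernel of $\mathcal I$. Both changes are $O(\gamma)$ in norm, uniformly over $h$-sequences. By (4), $\|e^{\gamma t}\xi\|_{L^2(0,\infty)}\le C\|X(0)\|$ for small $\gamma>0$. Variation of constants gives $\|X(t)\|\le Ce^{-\gamma t}\|X(0)\|$. ∎

**Proof of Proposition 4.2.** The function $j/(1+\mathbf{PC})$ is bounded on $\mathbb C_+$, and $\operatorname{Re}j\ge0$ there. Hence
$$
E=\frac{\varepsilon j}{(1+\varepsilon j)(1+\mathbf{PC})}
$$
satisfies $\|E\|_\infty=O(\varepsilon)$. We have
$$
1+(1+\varepsilon j)\mathbf{PC}=(1+\varepsilon j)(1+\mathbf{PC})(1-E),
$$
which has no zero in $\mathbb C_+$. No cancellation is created, since $1+\varepsilon j$ has no zero in $\mathbb C_+$ and $\mathbf P$ does not vanish at $\pm i\nu$. Finally, $U_{(1+\varepsilon j)\mathbf C}=U_{\mathbf C}/(1-E)$, which is $h$-admissible for small $\varepsilon$. ∎

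**Proof of Proposition 4.3.** First multiply $s-U$ by $s/(s+\varepsilon)$. This changes $U$ by at most $\varepsilon\|1-U/s\|_\infty$, so we may assume that $s-U$ has at least a double zero at $0$.

Put $\mathbf T=U/s\in\mathcal H$ and $L=U/(s-U)$. Then $L$ is strictly proper, and $1+L$ has no zero in $\mathbb C_+$. The poles of $L$ include $0$, the imaginary modes, and the other modes with full multiplicity.

Let $W\in\mathcal H$ satisfy $\|(W-1)\mathbf T\|_\infty\le1/2$, and put $U_W=sWL/(1+WL)$. Then
$$
1+WL=(1+L)\big(1+(W-1)\mathbf T\big),\qquad U_W-U=(W-1)\frac{U(1-\mathbf T)}{1+(W-1)\mathbf T}.\tag{14}
$$
So $1+WL$ has no zero in $\mathbb C_+$. Also, $W$ does not vanish at the poles of $L$ in $\mathbb C_+$, where $\mathbf T=1$.

*Step 1.* Take $W=1/(1+\varepsilon s)$, so that $\|(W-1)\mathbf T\|_\infty\le\varepsilon\|U\|_\infty$. If $y=Wv$, then $(1-W)v=\varepsilon\dot y$, and $\|y\|_t$ and $\varepsilon\|\dot y\|_t$ are both at most $\|v\|_t$. Since
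$$
\big(y(t)-y(t_k)\big)^2\le4y(t)^2+4\int_{t_k}^t|y\dot y|,
$$
we get $\|\mathcal I(1-W)\|^2\le4\varepsilon^2+4h\varepsilon$. By (14), $U_W$ is $h$-admissible for small $\varepsilon$. Replacing $U$ by $U_W$, we may assume that $U$ is strictly proper.

*Step 2.* We use Nyman's theorem [21]. It states that $k*L^1(0,\infty)$ is dense in $L^1(0,\infty)$ whenever $k\in L^1(0,\infty)$, its transform $\hat k$ has no zero in $\mathbb C_+$, and $k$ does not vanish almost everywhere on any interval $(0,\delta)$.

Let $\mathbf R_0=\chi_A/(s+1)^{\deg\chi_A}$. The theorem applies to $\hat k=\mathbf P\mathbf R_0/(s+1)$:

- Integrability follows from $\sum_{a_n<0}|b_nc_n/a_n|<\infty$.
- There are no zeros in $\mathbb C_+$, by Assumption 2.1 and the minimum phase property.
- The impulse response $\sum b_nc_ne^{a_nt}$ of $\mathbf P$ is nonzero and real analytic for $t>0$. So it vanishes on no initial interval, and rational factors preserve this property.

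Decaying exponential polynomials are dense in $L^1(0,\infty)$. Hence there is a stable, strictly proper, real rational $\mathbf R$ for which $W=\mathbf P\mathbf R_0\mathbf R$ makes $\|(W-1)/(s+1)\|_\infty$ as small as we wish. Since $(s+1)U$ and $(s+1)\mathbf T$ are bounded, (14) shows that $U_W$ is $h$-admissible.

Set $\mathbf C=\mathbf R_0\mathbf RL$, so that $\mathbf{PC}=WL$. The poles of $\mathbf C$ in $\mathbb C_+$ are those of $L$ with one copy of each root of $\chi_A$ removed, and $\mathbf C$ does not vanish at these roots. Thus $\mathbf C$ is $h$-stabilizing. Its denominator contains the roots of $\chi_S$ with positive real part, with their multiplicities. Every other root of $\chi_S$ is a pole of $\mathbf{PC}$. Propositions 4.2 and 4.1 complete the proof. ∎
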